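# A Strongly Polynomial Simplex-Like Algorithm for Spending Constraint and Price-Discrimination Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Mehta, Sohoni and Vishnoi gave Simplex-like algorithms for Fisher markets with spending constraint utilities and with perfect price discrimination. Their algorithms pivot on a sequence of polyhedra. They find an exact equilibrium in weakly polynomial time if an algebraic problem of Cucker, Koiran and Smale has a positive answer.

We remove this hypothesis and make the running time strongly polynomial. For both models we give a deterministic algorithm that reaches an exact equilibrium along the edges of a single polyhedron. A linear potential never increases on the path, and all complementarity conditions hold throughout. With $m$ buyers, $n$ goods and $s$ utility segments, the path has $O((m+n)^3s^5\log(m+n))$ edges. We assume only that every buyer and good lies on a segment and that the capacities suffice to clear the market. Degenerate instances are allowed.

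## 1 Introduction

### 1.1 Two tractable market models

A Fisher market has a set $\mathcal B$ of $m$ buyers and a set $\mathcal G$ of $n$ divisible goods, each in unit supply. Buyer $i$ brings money $M_i>0$. At an equilibrium every buyer receives an optimal bundle, all goods are sold and all money is spent.

We study two models in which the utility of a buyer for a good consists of linear *segments* of bounded *capacity*. In the spending constraint model of Vazirani [16], the capacity limits the money spent on a segment. In the perfect price-discrimination model of Goel and Vazirani [10], it limits the quantity bought, and a middleman charges buyers in proportion to their utility. Both models were motivated by online advertising, and both contain linear Fisher markets.

### 1.2 Flow algorithms and pivoting algorithms

Network flow methods solve both models in polynomial time [10, 16, 17, 18]. Pivoting methods for markets go back to Eaves [5], but their running time is much less well understood.

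Garg, Mehta, Sohoni and Vishnoi [7] call an algorithm *Simplex-like* if it pivots on the 1-skeletons of a sequence of polyhedra, with a monotone potential on each. They formulate both models as linear complementarity problems (LCPs) and give such algorithms, with a number of pivots polynomial in the bit length of the input. Each of their pivots needs the sign of a sparse polynomial of exponential degree at a rational point. Cucker, Koiran and Smale [3] asked whether this sign can be found in polynomial time; see [2] for partial results on trinomials. Without a positive answer, [7] obtains approximation schemes.

### 1.3 Our contribution

We assume throughout that every buyer and every good lies on some segment of positive utility. In the spending constraint model, the capacities at each buyer $i$ must sum to at least $M_i$. In the price-discrimination model, the capacities at each good must sum to at least $1$. We call such a market *admissible*. These conditions are necessary for the market to clear at positive prices.

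Let $P$ be the polyhedron given by the linear constraints of the LCP of [7], with one family of market clearing equations relaxed to inequalities. Let $\Phi$ be the total slack in that family. Put $h=m+n$, and let $s$ be the number of segments.

**Theorem 1.1 (Main Theorem).** *There is a deterministic, strongly polynomial algorithm that computes an exact equilibrium of any admissible spending constraint or perfect price-discrimination market with rational data. It constructs a vertex of $P$ and then follows $O(h^3s^5\log h)$ edges of $P$. Along this path all complementarity conditions hold, no price decreases, and the linear function $\Phi$ never increases. The path ends with $\Phi=0$.*

This strengthens Theorem 1.1 of [7] in three ways:

1. The result is unconditional.
2. The numbers of pivots and arithmetic operations are bounded independently of the utilities, budgets and capacities.
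3. One polyhedron and one potential serve for the whole computation.

We bypass the sign problem and do not solve it. Utilities are never rounded, so all vertices have polynomial bit length. Our pivot rule is more elaborate than that of [7], since it uses maximum flow computations on the currently tight segments to choose a direction. Some pivots leave $\Phi$ unchanged. The degree of our bound is high, and we claim no speed-up over flow algorithms.

### 1.4 Organization of the paper

Section 2 describes the algorithm for the spending constraint model and states the theorems behind its running time. Section 3 gives the changes needed for price discrimination. Section 4 proves the theorems for both models, and Section 5 discusses related work. Appendix A constructs the starting vertex and the balanced flows used by the pivot rule.

## 2 Overview of the algorithm and results

### 2.1 The spending constraint model

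We regard the segments as the edges of a bipartite multigraph on $V=\mathcal B\cup\mathcal G$, and write $e=ij$ for a segment of buyer $i$ and good $j$. On it, the buyer earns utility $U_e>0$ per unit of the good and may spend at most $c_e>0$. At prices $p$, an optimal bundle fills her segments in decreasing order of $U_e/p_j$ until her money runs out. A linear market has at most one segment for each pair $ij$, with $c_e=M_i$.

### 2.2 The LCP formulation and its polyhedron

The variables are the prices $p_j$, the spending $q_e$, the inverse $\lambda_i$ of the marginal bang-per-buck, and price supplements $\gamma_e$. The polyhedron $P$ is given by

$$\lambda,p,q,\gamma\ge0,\qquad U_e\lambda_i-p_j-\gamma_e\le0\quad(e=ij),\tag{2.1}$$

$$q_e\le c_e,\qquad \sum_{e\ni i}q_e=M_i,\qquad \sum_{e\ni j}q_e\ge p_j .\tag{2.2}$$

The potential is $\Phi=\sum_j(\sum_{e\ni j}q_e-p_j)$. A point of $P$ is *complementary* if, for every $e=ij$,

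$$q_e(U_e\lambda_i-p_j-\gamma_e)=0,\qquad \gamma_e(c_e-q_e)=0.\tag{2.3}$$

A complementary point with $\Phi=0$ solves the LCP of [7] and hence gives an equilibrium [7, Theorem 2.1].

We now describe complementary points in the language of flows.

**Labels.** A vector of *labels* is a positive vector $\pi$ on $V$, with $\pi_i=\lambda_i$ and $\pi_j=p_j$. A segment $e=ij$ is *tight* if $U_e\pi_i=\pi_j$. Otherwise one end *lags* on $e$: the buyer if $U_e\pi_i<\pi_j$, and the good if $U_e\pi_i>\pi_j$. The tight segments form the *tight graph* on $V$, whose components are the *tight components*.

**Flows.** For $x$ with $0\le x_e\le c_e$, define the *surpluses*

$$z_i(\pi,x)=M_i-\sum_{e\ni i}w_{e,i}x_e,\qquad z_j(\pi,x)=\sum_{e\ni j}w_{e,j}x_e-\pi_j .\tag{2.4}$$

In the present model all weights $w_{e,v}$ equal $1$, and the goods are called *terminals*. We call $x$ a *flow* if every non-terminal has surplus zero. This condition does not depend on $\pi$. A set in a subscript denotes a sum, as in $z_T=\sum_{v\in T}z_v$.

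Each segment $e=ij$ has two arcs. The arc $i\to j$ *has room* if $x_e<c_e$, and $j\to i$ has room if $x_e>0$. A flow is *compatible* with $\pi$ if no arc with room points to a lagging end.

**States.** A *state* is a pair $(\pi,x)$ in which $x$ is a compatible flow and all surpluses are nonnegative. A terminal with positive surplus is called *positive*. States correspond exactly to the complementary points of $P$ with $\lambda,p>0$, through

$$q_e=w_{e,i}x_e,\qquad \gamma_e=\max(0,U_e\pi_i-\pi_j).\tag{2.5}$$

Indeed, at a complementary point, $\gamma_e>0$ forces $q_e>0$ and hence $\gamma_e=U_e\lambda_i-p_j$. At a state, $\Phi=z_V$.

The *residual arcs* are the arcs with room on tight segments. *Sending* money $\delta$ along a residual arc $u\to v$ changes $x_e$ so that $z_u$ falls by $\delta$ and $z_v$ rises by $\delta$. A set is *closed* if no residual arc leaves it. A segment *crosses* a set if exactly one of its ends lies in the set.

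### 2.3 A Simplex-like algorithm

**Vertices.** A segment is *fractional* if $0<x_e<c_e$; such a segment is tight. The components of the graph of fractional segments on $V$ are the *clusters*. An *anchor* is a cluster that contains a terminal but no positive terminal. A state is *rigid* if

- the fractional segments form a forest,
- each cluster has at most one positive terminal, and
- each tight component contains an anchor.

We will see that rigid states are vertices of $P$.

**Moves.** There are two kinds of move. A *transfer* sends money along a path of tight segments from a positive terminal to another terminal. It stops when the first terminal has surplus zero or an arc of the path has no room.

A *price move* uses a closed set $R$ containing a terminal, and a forest of tight segments on $R$ containing all fractional segments there. Each tree is rooted at a node called its *top*. A tree that contains a terminal must have exactly one positive terminal, its top.

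The move multiplies the labels in $R$ by $t$, which grows from $1$. Meanwhile each top sends $\theta a_v$, measured at the old labels, to every other terminal $v$ of its tree. In the present model $\theta=t-1$ and $a_v=\pi_v$, so these terminals keep surplus zero. The move stops at the first $t\ge1$ at which

1. a positive top reaches surplus zero,
2. an arc along which money is being sent has no room, or
3. a non-tight segment crossing $R$ becomes tight.

Moves of length zero are allowed, and are counted in all our bounds.

**Choosing the forest.** The procedures Raise$(S)$ and Drain$(W)$ maintain a rooted forest $F$ of tight segments, on $S$ and on $V$ respectively. They also maintain an integer *height* $\ell(v)$ for each of these nodes. At the start of a call the trees are the clusters, each topped by its positive terminal if it has one, and all heights are zero.

The *sources* are the positive terminals in $S$, respectively $W$. To *prune* is to delete from $F$ every segment whose arc from parent to child has no room; the child becomes a top.

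> **Algorithm 2.1 (Basic procedures).**
>
> **Graft$(Y)$**, for a tree $Y$ without a source whose top has height $l$.
> If a residual arc $u\to v$ between nodes of $F$ has $v\in Y$, $\ell(v)=l$ and $\ell(u)=l-1$, re-root $Y$ at $v$ and make $v$ a child of $u$ through this segment. Otherwise give height $l+1$ to all nodes of $Y$ of height $l$.
>
> **Raise$(S)$.** Repeat:
> - If some tree $Y$ has a terminal but no source, return *blocked* if its top has height $h$, and call Graft$(Y)$ otherwise.
> - If there is no such tree, let $R$ consist of $S$ and all components of the tight graph minus $S$ that contain no anchor. Make a price move on $R$, using $F$ on $S$ and the clusters on $R\setminus S$. Prune. Return if a segment crossing $S$ has just become tight.
>
> **Drain$(W)$.** Call the terminals outside $W$ *sinks*. Repeat:
> - If some tree has a source and a sink, make a transfer along the tree from the source to a sink of largest surplus in that tree. Prune.
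> - If there is no such tree, return if all sinks lie in trees whose tops have height $h$. Otherwise, among the trees containing a sink, take one with the lowest top and apply Graft to it.

**Choosing the set.** A flow $f$ is *balanced* at $\pi$ if $(\pi,f)$ is a state in which no residual path leads from a terminal to a terminal of smaller surplus. This notion is due to Devanur et al. [4]. Such a flow can be found with $O(h)$ maximum flow computations (Appendix A). We use it only to select sets; the current state $(\pi,x)$ changes only by moves.

> **Algorithm 2.2 (Main algorithm).**
>
> Start at a rigid state. While $\Phi>0$, run a *phase*. Compute a balanced flow, let $r$ be a terminal of largest surplus under it, and set $A=\{r\}$. Then repeat the following *round* until a Check ends the phase.
>
> 1. Unmark all tight components. While one of them, $C$, is unmarked, call Raise$(C)$. If the call is blocked, mark $C$. Otherwise $C$ has merged with other components, and the union is unmarked.
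> 2. Check.
> 3. Drain$(W)$.
> 4. Let $S$ be the component of $r$ in the tight graph induced on $W$, and call Raise$(S)$. Repeat this line until a call is blocked or $W$ is no longer closed.
> 5. Check.
>
> **Check.** Compute a balanced flow $f$. If a terminal of $A$ has surplus zero under $f$, end the phase. Otherwise let $W$ be the set of nodes reachable from $A$ by residual arcs of $f$, and let $A$ be the set of terminals in $W$.

### 2.4 Running time

The following theorems hold for admissible markets in both models. The first says that the basic procedures walk along edges of $P$.

**Theorem 2.1 (Pivot Bound).** *Start from a rigid state.*

*(a) Let $S$ be closed, contain a terminal, and induce a connected subgraph of the tight graph. Then Raise$(S)$ returns after $O(hs)$ moves and grafts. If it is blocked, some terminal of $S$ has surplus zero and cannot be reached from a positive terminal by a residual path inside $S$.*

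*(b) Suppose that $W$ is closed in some state with the current labels, and that each tight component has a terminal whose surplus is zero in all such states. Then Drain$(W)$ returns after $O(hs)$ moves and grafts, with $W$ closed.*

*In both cases every move ends at a rigid state and does not increase $\Phi$. Every move of positive length traverses an edge of $P$.*

A *checkpoint* is a moment at which Algorithm 2.2 computes a balanced flow.

**Theorem 2.2 (One Phase Bound).** *All calls in Algorithm 2.2 satisfy the hypotheses of Theorem 2.1. A phase has at most $3s$ rounds, each with $O(h)$ calls to Raise and Drain. The balanced flow of a checkpoint is still compatible with the labels at the next checkpoint.*

Write $b$ for the surplus vector of a balanced flow, and $\|\cdot\|$ for the Euclidean norm.

**Theorem 2.3 (Finite Bound).** *Each phase multiplies $\|b\|^2$ by at most $1-1/(6hs)$, and the algorithm terminates.*

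Geometric convergence alone gives a bound that depends on the data. To remove this dependence, we show that the final equilibrium determines at most $2s$ relevant orders of magnitude for $\Phi$. However far apart they are, $2h$ phases bring $\Phi$ to within a factor $h^{O(s)}$ of the next one, or below it. The algorithm does not need to know them.

**Theorem 2.4 (Strongly Polynomial Bound).** *There are $O(hs^3\log h)$ phases.*

## 3 Perfect Price-Discrimination Model

Here $c_e$ bounds the quantity of good $j$ allocated to the segment $e=ij$. Buyer $i$ pays a middleman $\lambda_i$ per unit of utility. The middleman buys goods at prices $p$. He supplies every segment on which he makes a profit, and none on which he makes a loss.

We relax the budget equations in the LCP of [7]. Thus $P$ is given by (2.1) and

$$q_e\le c_e(p_j+\gamma_e),\qquad \sum_{e\ni j}(q_e-c_e\gamma_e)=p_j,\qquad \sum_{e\ni i}q_e\le M_i ,$$

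and $\Phi=\sum_i(M_i-\sum_{e\ni i}q_e)$. The second condition in (2.3) becomes $\gamma_e\,(c_e(p_j+\gamma_e)-q_e)=0$. A complementary point with $p>0$ and $\Phi=0$ gives an equilibrium [7, Theorem 3.1].

The definitions and algorithms of Section 2 apply with the following changes.

| | Spending constraint | Price discrimination |
|---|---|---|
| meaning of $x_e$ | money | quantity |
| terminals | goods | buyers |
| $w_{e,i},\ w_{e,j}$ | $1,\ 1$ | $U_e\pi_i,\ \pi_j$ |
| $\theta,\ a_v$ | $t-1,\ \pi_v$ | $1-1/t,\ M_v$ |

A flow now allocates exactly one unit of every good. Under (2.5), compatibility gives $q_e-c_e\gamma_e=\pi_jx_e$, and the upper bound on $q_e$ is attained exactly when $x_e=c_e$. So states again correspond to the complementary points with positive labels.

The two weights of a tight segment agree, so sending money is well defined. For a buyer $v$,

$$z_v(t\pi,x)=t\,\bigl(z_v(\pi,x)-\theta a_v\bigr).$$

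Hence a price move again keeps surplus zero at all terminals other than the tops.

In both models the weights are nondecreasing in $\pi$, and the surpluses of a fixed flow are nonincreasing in $\pi$. Also, if $e$ has ends $u,v$ and $u$ does not lag on it, then $w_{e,u}\ge w_{e,v}$.

## 4 Proofs

For flows $x,x'$, let $D(x,x')$ be the digraph that has the arc $i\to j$ of $e=ij$ when $x'_e>x_e$, and the arc $j\to i$ when $x'_e<x_e$. Its arcs have room under $x$, and their reverses have room under $x'$. We use three facts.

**(F1)** For all labels $\pi$ and all $T\subseteq V$, equation (2.4) gives

$$z_T(\pi,x)-z_T(\pi,x')=\sum_{e:\,u\to v\,\in D(x,x')}|x_e-x'_e|\,\bigl(w_{e,u}\mathbf 1_{u\in T}-w_{e,v}\mathbf 1_{v\in T}\bigr).$$

**(F2)** If $x$ and $x'$ are both compatible with $\pi$, they differ only on tight segments. By flow decomposition, $x'$ arises from $x$ by sending money along paths and cycles of $D(x,x')$. Each path runs from a terminal whose surplus falls to one whose surplus rises. In particular, $\Phi$ depends only on the labels.

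**(F3)** If $(\pi,x)$ and $(\pi',x')$ are states, then $\pi'_u/\pi_u\ge\pi'_v/\pi_v$ on every arc $u\to v$ of $D(x,x')$. The inequality is strict if the segment is not tight at $\pi$. This holds because $v$ does not lag at $\pi$ and $u$ does not lag at $\pi'$.

### 4.1 The Pivot Bound Theorem

**Lemma 4.1.** *Consider a state whose fractional segments form a forest. Let $\delta_1$ be the number of tight components without an anchor. Let $\delta_2$ be the number of positive terminals minus the number of clusters containing one. Then the smallest face of $P$ containing the state has dimension at most $\delta_1+\delta_2$.*

*Proof.* Let $(\pi,x)$ be the state. Every inequality that holds with equality there does so on the whole face. So nearby points of the face are states $(\pi',x')$. In them, tight segments stay tight, non-fractional segments keep their flow, and zero surpluses stay zero. In particular, the labels of each tight component are multiplied by a common factor $t$.

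Suppose the component has an anchor $C$. No segment crossing $C$ changes its flow, so (F1) gives $z_C(\pi',x)=z_C(\pi',x')=0$. On the other hand, $z_C(\pi',x)=(1-t)\sum a_v$, summed over the terminals of $C$. Hence $t=1$.

The labels are therefore determined by one label from each component without an anchor. Given the labels, the flow on a cluster is determined by the surpluses of all its nodes but one, by repeatedly removing leaves. So $\delta_1+\delta_2$ affine functions determine every nearby point of the face. ∎

In particular, rigid states are vertices. Moreover, a line segment joining two distinct rigid states is an edge of $P$ if $\delta_1+\delta_2\le1$ at its interior points.

**Lemma 4.2.** *A price move stops at a finite $t$, traces a line segment of states in $P$, and does not increase $\Phi$. If it stops for reason 1 or 2, the tree concerned then contains an anchor.*

*Proof.* Label ratios inside $R$ do not change. On a tight segment crossing $R$, the outer end begins to lag. This preserves compatibility because $R$ is closed.

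Consider a tree with top $o$ and nonempty terminal set $Y$. The surplus of $o$ is $z_o-(t-1)\pi_Y$ in the spending constraint model, and $tz_o-(t-1)M_Y$ under price discrimination. Both are nonincreasing in $t$, the second because $z_o\le M_o$. No other surplus changes.

The flow is affine in $\theta$, and under price discrimination $t\theta=t-1$. So by (2.5), the point $(\lambda,p,q,\gamma)$ is affine in $t$ in both models.

Some top reaches zero at a finite $t$, unless the model is price discrimination and no buyer of $R$ receives anything. In that case take a buyer $i\in R$ and a segment $ij$.

- If $j\notin R$, the arc $i\to j$ has room and leaves $R$.
- If $j\in R$, then $j$ is allocated to some buyer $i'\notin R$, and the arc $j\to i'$ has room and leaves $R$.

Since $R$ is closed, the segment of this arc is not tight, so its inner end lags. It becomes tight at a finite $t$.

After a stop for reason 1, the cluster of the top is an anchor. After a stop for reason 2, the subtree below the arc contains a terminal and no positive terminal. The segment of the arc is not fractional, so the cluster of that terminal lies in the subtree and is an anchor. ∎

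**Lemma 4.3.** *One call to Raise or Drain makes $O(hs)$ grafts, and $O(hs)$ moves after which a segment is pruned or a source disappears. No residual path on the node set of $F$ leads from a source to a tree whose top has height $h$.*

*Proof.* The forest $F$ always contains all fractional segments on its node set. We claim that three further invariants hold.

- (H1) Sources are tops and have height $0$.
- (H2) $\ell(v)\le\ell(u)+1$ whenever $u\to v$ is residual or $u,v$ are adjacent in $F$.
- (H3) A child is at least as high as its parent.

A move creates no source. On the node set of $F$, it creates residual arcs only on segments of $F$. So moves and pruning preserve the invariants.

Suppose Graft$(Y)$ finds an arc $u\to v$. By (H3), $u\notin Y$, and the path from the top of $Y$ to $v$ has constant height $l$. So re-rooting and attaching preserve the invariants. Suppose it finds no arc. Then no node of height $l-1$ has a residual arc or forest segment to a node of $Y$ of height $l$. So increasing these heights also preserves them.

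The last assertion of the lemma follows, since a path has fewer than $h$ arcs.

Heights never decrease and never exceed $h$, so at most $h^2$ grafts increase heights. Suppose a segment enters $F$ through the arc $u\to v$. While the heights of $u$ and $v$ are unchanged, (H3) keeps $u$ the parent of $v$. During this time the segment can leave $F$ only when $u\to v$ has no room, and then neither of its arcs can bring it back. Successive entries of a segment thus have increasing values of $l$, so it enters fewer than $h$ times.

Hence there are $O(hs)$ insertions and deletions, and at most $h$ sources disappear. Finally $h\le2s$, so $h^2=O(hs)$. ∎

*Proof of Theorem 2.1(a).* Call the components of the tight graph minus $S$ *outer*. The flow on segments crossing $S$ never changes, so $S$ stays closed until the call returns.

Assume inductively that the state is rigid before a price move. Every tight segment crossing $R$ has an end in $S$, so $R$ is closed. By rigidity, each outer component without an anchor is joined to $S$ by a tight segment. So $R$ is connected in the tight graph. Each cluster of $R\setminus S$ that has a terminal has exactly one positive terminal. The move is therefore well defined.

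During the move, the fractional segments form a forest and each cluster has at most one positive terminal. The outer components outside $R$ keep their labels, flows and anchors. Thus $\delta_1\le1$ and $\delta_2=0$. At the end, either $R$ contains an anchor by Lemma 4.2, or a tight segment joins $R$ to an outer component with an anchor. So the new state is rigid, and a move of positive length traverses an edge.

An outer component with an anchor keeps it, so $R$ never grows. Every move has at least one of these outcomes:

- A segment is pruned or a source disappears.
- An outer component in $R$ acquires an anchor, or merges with one that has an anchor. Then $R$ shrinks.
- A segment crossing $S$ becomes tight, and the call returns.

Lemma 4.3 now gives both the bound and the assertion about blocked calls. ∎

*Proof of Theorem 2.1(b).* The labels are fixed. Let $v$ be a terminal with surplus zero in all states with these labels. Its cluster is always an anchor, since a positive terminal in the same cluster could send money to $v$. So $\delta_1=0$ throughout.

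We claim that after each move every tree has at most one positive terminal. This holds at the start. An attaching graft hangs a tree containing a sink below a tree with a lower top. By the choice of the first tree, the second contains no sink. If their union has two positive terminals, these are therefore a source and a sink. The union is then the only tree with both a source and a sink, so the next move is a transfer between these two terminals.

A transfer in a tree whose only positive terminal is its source creates at most one more. Every transfer ends either by emptying the source or, after pruning, by separating it from the sink. This proves the claim, and shows that $\delta_2\le1$ during each transfer. So each move ends at a rigid state, and traverses an edge if its length is positive. Lemma 4.3 bounds the number of moves.

On return, no source reaches a sink. Let $(\pi,f)$ be a state in which $W$ is closed, and suppose that a residual arc of $x$ leaves $W$. This arc belongs to $D(x,f)$, while no arc of $D(x,f)$ enters $W$. By (F2), the arc lies on a residual path from a terminal $u\in W$ to a terminal outside $W$, with $z_u(\pi,x)>z_u(\pi,f)\ge0$. This is a path from a source to a sink, a contradiction. ∎

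### 4.2 The One Phase Bound Theorem

*Proof of Theorem 2.2.*

**Line 1.** A tight component $C$ is closed and contains a terminal. All other components have anchors, so Raise$(C)$ changes only $C$, and no tight segment ceases to be tight. An unblocked call reduces the number of components and does not increase the number of unmarked ones. A blocked call reduces the number of unmarked ones. So there are at most $2h$ calls.

Afterwards every tight component has a terminal of surplus zero that no positive terminal reaches. By (F2), its surplus is zero in every state with these labels.

**Line 3.** The set $W$ is closed for the balanced flow $f$ of line 2, so Theorem 2.1(b) applies. Afterwards $W$ is closed for both $x$ and $f$. Hence $x_e=f_e\in\{0,c_e\}$ on every segment crossing $W$.

**Line 4.** The set $S$ is closed because it is a component of the closed set $W$. After an unblocked call, a new residual arc leaves $S$. If its head is outside $W$, the line ends. Otherwise $S$ grows. So there are at most $h$ calls.

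These calls change the flow only inside $S$ and on fractional segments. So $x_e=f_e$ remains true on the segments crossing $W$. A segment ceases to be tight only if it crosses $S$ and was tight at the start of the call. Its outer end is then outside $W$. We record this:

$(\ast)$ *A node begins to lag on a segment only in line 4, when it is outside $W$ and the other end is in $W$.*

**Compatibility.** Only a new lagging end can destroy the compatibility of a flow. By $(\ast)$, one arises only between lines 2 and 5, on a segment where $f_e=x_e$. Since $x$ stays compatible, so does $f$.

**Number of rounds.** Consider a round that is not the last of its phase.

Suppose first that $W$ is not closed at the end of line 4. Let $u\to v$ be a residual arc leaving $W$, on a segment $e$. This arc already had room after line 3, so $u$ lagged on $e$ then. It no longer does. Charge the round to the pair $(e,u)$.

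No pair is charged twice in a phase, because $A$ only grows and is the set of terminals in $W$. Indeed, if $u$ is a terminal, it stays in $W$, so by $(\ast)$ it never lags on $e$ again. If $u$ is not a terminal, then $v$ is one. By $(\ast)$, $u$ can lag on $e$ again only after $v$ has joined $A$, and from then on $u\to v$ does not leave $W$. So at most $2s$ rounds are charged.

Suppose instead that $W$ is still closed, so that the last call was blocked. Let $v\in S$ be the terminal given by Theorem 2.1(a), and let $f'$ be the balanced flow of line 5. Since $v\in A$ and the phase continues, $v$ is positive under $f'$. By (F2), $D(x,f')$ has a path to $v$ from a terminal $u$ that is positive under $x$.

If $u$ were in $W$, this residual path would stay in $W$, and hence in $S$, contrary to the choice of $v$. So $u\notin W$. The reversed path is residual for $f'$, so line 5 adds $u$ to $A$. There are at most $s$ terminals, so this happens at most $s-1$ times.

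Including the last round, there are at most $3s$ rounds. ∎

### 4.3 The Finite Bound Theorem

At a checkpoint with balanced surplus vector $b$, put

$$\tau=\min_{v\in A}b_v .$$

Enlarging $A$ during a Check does not change $\tau$, because every added terminal is reachable from an old one and the flow is balanced. So a phase has a well-defined sequence $\tau_0,\dots,\tau_E$, where $E\le6s$ by Theorem 2.2. Here $\tau_0$ is the largest entry of the first vector $b$, and $\tau_E=0$.

*Proof of Theorem 2.3.* Let $f$ and $f'$ be balanced at $\pi\le\pi'$, with surplus vectors $b$ and $b'$. Suppose that $f$ is compatible with $\pi'$. By (F2), $f$ arises from $f'$ by sending money along residual paths and cycles of $f'$. No such path leads to a smaller entry of $b'$, so

$$\langle b',\,z(\pi',f)-b'\rangle\ge0 .$$

Since $z(\pi',f)\le b$ and $b'\ge0$, we get $\langle b',b-b'\rangle\ge0$. Equivalently,

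$$\|b-b'\|^2\le\|b\|^2-\|b'\|^2 .\tag{4.1}$$

By Theorem 2.2, this applies to consecutive vectors among the $b^0,\dots,b^E$ of a phase. A terminal of $A$ attaining $\tau_{k+1}$ before $A$ is enlarged shows that $\tau_k-\tau_{k+1}\le\|b^k-b^{k+1}\|$. The Cauchy–Schwarz inequality now gives

$$\|b^0\|^2-\|b^E\|^2\ \ge\ \sum_k\|b^k-b^{k+1}\|^2\ \ge\ \frac{\tau_0^2}{6s}\ \ge\ \frac{\|b^0\|^2}{6hs}.$$

Applying (4.1) in both directions with $\pi=\pi'$ shows that $b$ depends only on the labels. Distinct phases therefore start at distinct vertices of $P$, and the algorithm terminates. ∎

### 4.4 The Strongly Polynomial Bound Theorem

Let $(\pi^*,x^*)$ be the final state. All its surpluses are zero, and $\pi\le\pi^*$ throughout the run. Define

$$d_v(\pi)=z_v(\pi,x^*).$$

This is zero at non-terminals. At a terminal it equals $\pi_v^*-\pi_v$ in the spending constraint model, and $M_v(1-\pi_v/\pi_v^*)$ under price discrimination. So each $d_v$ is nonnegative and never increases during the run.

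Let $\omega_e$ be the larger of the two weights of $e$ at $\pi^*$, and put

$$\Gamma=\{0\}\cup\{\omega_ex_e^*,\ \omega_e(c_e-x_e^*) : e\text{ a segment}\},\qquad \eta(y)=\max\{g\in\Gamma: g\le y\}.$$

The first lemma bounds $d$ from above on a set that cannot receive any more money.

**Lemma 4.4.** *Let $f$ be the balanced flow at a checkpoint with labels $\pi$, surplus vector $b$ and potential $\Phi$. If no residual arc of $f$ enters $T$, then $d_T(\pi)\le b_T+s\,\eta(\Phi)$.*

*Proof.* Call a segment *fixed* if it crosses $T$ or is not tight at $\pi$. A fixed segment has $f_e\in\{0,c_e\}$, so $\omega_e|f_e-x_e^*|\in\Gamma$. We show that this number is at most $\Phi$.

We may assume that $e$ gives an arc $u\to v$ of $D=D(f,x^*)$. By (F3), a directed cycle of $D$ uses only segments that are tight at $\pi$. It is thus a residual cycle of $f$, and cannot cross $T$. So $e$ lies on no directed cycle of $D$.

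Let $X$ be the set of nodes that reach $u$ in $D$. Then $v\notin X$, and no arc of $D$ enters $X$. The tail of an arc of $D$ does not lag at $\pi^*$, so its weight there is the larger of the two. Hence all terms of (F1), applied to $X$ at $\pi^*$, are nonnegative. This gives

$$\omega_e|f_e-x_e^*|\ \le\ z_X(\pi^*,f)-z_X(\pi^*,x^*)\ =\ z_X(\pi^*,f)\ \le\ b_X\ \le\ \Phi .$$

Therefore $\omega_e|f_e-x_e^*|\le\eta(\Phi)$ for every fixed segment.

Now apply (F1) to $T$ at $\pi$. Segments that are not fixed contribute zero. The weights of a fixed segment lie in $[0,\omega_e]$, so it contributes at most $\eta(\Phi)$ in absolute value. Thus $|b_T-d_T(\pi)|\le s\,\eta(\Phi)$. ∎

The second lemma says that when a balanced surplus drops sharply, so does $d$ on some set, up to an error governed by $\eta$.

**Lemma 4.5.** *Let $(\pi,f,b)$ and $(\pi',f',b')$ belong to consecutive checkpoints, and let $\Phi'$ be the potential at the second. For every terminal $v$ there is a set $T$ with*

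$$d_T(\pi)\ge\tfrac12\,(b_v-hb'_v)\qquad\text{and}\qquad d_T(\pi')\le hb'_v+s\,\eta(\Phi').$$

*Proof.* Let $T$ be the set of nodes that reach $v$ by residual arcs of $(\pi',f')$. No residual arc enters $T$. Since $f'$ is balanced, $b'_u\le b'_v$ for all $u\in T$. So Lemma 4.4 gives the second inequality.

For the first, let $X=\emptyset$ in the spending constraint model, and $X=\{u:\pi'_u>2\pi_u\}$ under price discrimination. If $v\in X$, then $d_v(\pi)\ge M_v/2\ge b_v/2$ and we are done. So assume that $v$ lies in $Y=T\setminus X$.

Both flows are compatible with $\pi'$, so $D(f,f')$ uses only segments tight at $\pi'$. None of its arcs leaves $T$, since the reverse would be a residual arc of $f'$ entering $T$. None enters $X$, by (F3). So none leaves $Y$, and (F1) gives

$$z_Y(\pi',f)\le b'_Y\le hb'_v .$$

We claim that $z_u(\pi',f)\ge b_u-2d_u(\pi)$ for every terminal $u\in Y$. In the spending constraint model,

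$$b_u-z_u(\pi',f)=\pi'_u-\pi_u\le d_u(\pi).$$

Under price discrimination, put $t=\pi'_u/\pi_u\le2$. Then

$$b_u-z_u(\pi',f)=(t-1)(M_u-b_u)\le2(1-1/t)M_u\le2d_u(\pi).$$

Summing over $Y$ gives $hb'_v\ge b_v-2d_T(\pi)$. ∎

Put $\kappa=3h$ and $K=2hs\,\kappa^{24s}$.

**Lemma 4.6.** *Let $\eta$ be the value of $\eta(\Phi)$ at the start of some phase. From that phase on, at most $2h$ phases start with $\Phi>K\eta$.*

*Proof.* Call these phases *high*, and suppose there is one. They are finite in number, so let $\Phi_1>K\eta$ be their smallest starting potential. For $k=1,\dots,12s$ define

$$y_k=\frac{\Phi_1}{h}\,\kappa^{1-2k},\qquad I_k=(y_k/\kappa,\ \kappa y_k).$$

The intervals $I_k$ are disjoint and lie in $(0,\Phi_1/h)$. Also $y_k\ge2s\eta$.

In a high phase, $\tau$ starts at a value of at least $\Phi_1/h$, ends at zero, and takes at most $6s$ positive values. So it *skips* at least $6s$ of the intervals, meaning that it takes no value in them.

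Suppose a high phase skips $I_k$, and write $y=y_k$. Then it has consecutive checkpoints with $\tau\ge\kappa y$ and $\tau'\le y/\kappa$. Some terminal $v$ of the set $A$ in force between them has $b_v\ge\kappa y$ and $b'_v\le y/\kappa$. Since $\eta(\Phi')\le\eta$, Lemma 4.5 gives a set $T$ with

$$d_T(\pi)\ge\tfrac12\left(3h-\tfrac13\right)y>hy,\qquad d_T(\pi')\le\tfrac y3+\tfrac y2<y .$$

Hence some node $u$ has $d_u(\pi)>y>d_u(\pi')$. As $d_u$ never increases, this happens at most once for each $u$. So each interval is skipped by at most $h$ high phases.

Counting pairs of a high phase and an interval it skips, the number of high phases is at most $12s\cdot h/(6s)=2h$. ∎

*Proof of Theorem 2.4.* Let $\eta$ be the value of $\eta(\Phi)$ at the start of a phase. By Lemma 4.6, we have $\Phi\le K\eta$ after at most $2h$ phases. If $\eta=0$, the algorithm has then stopped.

Otherwise, use $\|b\|\le\Phi\le\sqrt h\,\|b\|$ and Theorem 2.3. After $N$ further phases,

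$$\Phi\le\sqrt h\,K\eta\,e^{-N/(12hs)} .$$

This is less than $\eta$ once $N>12hs\ln(\sqrt h\,K)$, a threshold that is $O(hs^2\log h)$. At that point $\eta(\Phi)$ has moved to a smaller element of $\Gamma$. Since $|\Gamma|\le2s+1$, there are $O(hs^3\log h)$ phases. ∎

### 4.5 The Main Theorem

*Proof of Theorem 1.1.* Appendix A supplies a rigid starting state. By Theorems 2.1 and 2.2, the algorithm follows edges of $P$ through states, and $\Phi$ never increases. No move lowers a label. The final state has $\Phi=0$ and positive prices, so it gives an equilibrium.

A phase has $O(s)$ rounds, a round has $O(h)$ calls, and a call has $O(hs)$ moves and grafts. By Theorem 2.4, the total is $O(h^3s^5\log h)$.

Each move, graft and Check takes a number of arithmetic operations polynomial in $h$ and $s$. Each starts from a vertex of the fixed rational polyhedron $P$, whose bit length is polynomial in that of the input. A move solves one linear equation in $t$ for each stopping condition, so its intermediate numbers have polynomial length too. Appendix A shows the same for balanced flows and for the initialization. Hence the algorithm is strongly polynomial. ∎

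## 5 Comparison with Related Work

The closest work is [7], from which we take the question and the two LCPs. That algorithm keeps the market cleared and changes the utilities, which forces it to change the polyhedron. Ours keeps the utilities and relaxes market clearing. The polyhedron that [7] associates with the input is the face $\Phi=0$ of $P$.

Minimizing a sum of slacks while preserving complementarity is the scheme of Wolfe's simplex method for quadratic programming [20]. Eaves [5] and Garg, Mehta, Sohoni and Vazirani [6] apply Lemke's method to exchange markets, without a general polynomial bound. Adsul et al. [1] pivot on one polytope for linear Fisher markets, and obtain strongly polynomial bounds in special cases. Our heights and grafts adapt the labeling arguments of Goldfarb and Hao [11] and of Hochbaum [12] for maximum flow.

Balanced flows, the Euclidean norm as a measure of progress, and phases that end when a surplus vanishes come from Devanur, Papadimitriou, Saberi and Vazirani [4]. Their methods were carried over to the present models in [16, 10], and Section 4.3 follows their argument. What we add is a rule that stays on the 1-skeleton of $P$, and the analysis of Section 4.4.

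Strongly polynomial algorithms that do not pivot are known for linear Fisher markets [14], spending constraint markets [18, 19], linear exchange markets [9] and Arctic auctions [8]. For price discrimination, the algorithms of [10, 17] are weakly polynomial. Measuring progress by the elements of $\Gamma$ is a form of the variable-fixing and abundant-edge arguments of Tardos [15] and Orlin [14]. The algorithms of [14, 18, 9, 8] call a separate subroutine to jump over long ranges of scales. Lemma 4.6 shows that our ordinary phases make these jumps unaided.

Strongly polynomial algorithms for general linear programming have recently been announced; see [13] and the work cited there. They do not follow edges. Moreover, minimizing $\Phi$ over $P$ as a linear program would not enforce complementarity.

## A Starting Vertex and Balanced Flows

**Lemma A.1.** *A rigid state of an admissible market can be found in strongly polynomial time.*

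*Proof.* Give every terminal label $1$. Each non-terminal fills its segments in decreasing order of $U_e$ until its flow equation holds, which is possible by admissibility. Choose its label so that its last used segment is tight. The resulting flow is compatible.

In the spending constraint model some good $j$ may receive no money. For each such good in turn, lower $\pi_j$ to $\max_{e=ij}U_e\pi_i$, and let $e=ij$ attain the maximum. Move $\min(c_e,x_{e'}/2)$ to $e$ from the segment $e'$ that buyer $i$ used last in the initial filling. Both segments are tight, so compatibility is preserved, and $x_{e'}$ stays positive. At the end every good receives money.

In either model, multiply all labels by the largest common factor that leaves all surpluses nonnegative. This factor is positive, so we have a state. Every non-terminal lies on a tight segment, so every tight component contains a terminal.

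Next, whenever possible, send money around a cycle of fractional segments, or between two positive terminals of one cluster. Stop when a flow reaches a bound or a surplus vanishes. Each such step reduces the number of fractional segments plus positive terminals. After at most $s+h$ steps, the first two conditions of rigidity hold.

Finally, while some tight component has no anchor, make a price move on it, using its clusters as the forest. By Lemma 4.2 it acquires an anchor or merges with another component. So after at most $h$ moves the state is rigid.

The numbers have polynomial length before these price moves, since sending money uses only additions and subtractions of money amounts. After each price move, every component without an anchor contains a node whose label has not been raised. By the proof of Lemma 4.1, the state is determined by these labels and by constraints of $P$ that hold with equality. So it has polynomial length too. ∎

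The next construction is the divide-and-conquer method of [4].

**Lemma A.2.** *Given a state, a balanced flow for its labels can be found in strongly polynomial time, with fewer than $2h$ maximum flow computations.*

*Proof.* Work on a copy of the flow and on a node set $Y$, initially $V$. Let $\mu$ be the average surplus of the terminals in $Y$. Inside $Y$, send as much money as possible from terminals above $\mu$ to terminals below $\mu$, letting none pass $\mu$. If all of them now have surplus $\mu$, stop.

Otherwise let $X$ be the set of nodes reachable inside $Y$ from terminals still above $\mu$. By maximality, the terminals of $X$ have surplus at least $\mu$. Those of $Y\setminus X$ have surplus at most $\mu$, and both sets contain terminals. Recurse on $X$ and on $Y\setminus X$.

A recursive call keeps the surpluses of its terminals between their initial minimum and maximum. So they stay nonnegative and on the same side of $\mu$. No residual arc leads from $X$ to $Y\setminus X$. By induction, no residual path in $Y$ leads from a terminal to one of smaller surplus.

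There are fewer than $2h$ calls. With shortest augmenting paths, each takes polynomially many additions, subtractions and comparisons of money amounts, and one division by an integer at most $h$. Hence all numbers have polynomial length. ∎
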